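\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title[Projected gradient bargaining]{Projected gradient bargaining: agreement without small steps and a sharp criterion for the convergence of beliefs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the two implicit projected gradient schemes of Pinheiro, Pinto, Xanthopoulos and Yannacopoulos, in which a seller and a buyer revise their beliefs on finitely many states in order to close the gap between ask and bid. Their convergence theorem requires a small step size and Lipschitz derivatives for the utilities, the penalty and the cost of changing beliefs. Assuming only continuous differentiability and the usual monotonicity and convexity, we prove that the prices tend to a common limit, with a rate, for every step size in $(0,1]$. The beliefs converge along a path of finite length under an integral condition linking the penalty to the modulus of continuity of the marginal cost. This condition is sharp: whenever it fails, some cost with that modulus makes the beliefs oscillate forever. For the quadratic penalty, it admits exactly the H\"older exponents above $1/3$. For even penalties, the convergence results extend to connected undirected networks of agents whose price ranges share a point, with reversible weights and positive self-weights in the second scheme.
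\end{abstract}

\maketitle

\section{Introduction}

Convergence theorems for projected dynamical systems usually ask for a Lipschitz vector field and, in discrete time, for a small step. When the system is a numerical method, its user can choose the step accordingly. When it describes economic behavior, the step and the vector field belong to the agents, and one would like to know which of these hypotheses are really needed. We answer this question for a model of bargaining.

Following the axiomatic theory of Nash \cite{Nash} and the strategic theory of Rubinstein \cite{Rub}, bargaining has been used to select a price for a claim in an incomplete market. In the dynamical scenario of Boukas et al.\ \cite{BPPXY}, the agents approach each other by accepting more risk. Pinheiro, Pinto, Xanthopoulos and Yannacopoulos \cite{PPXY} let them revise their subjective probabilities instead. Each agent quotes a reservation price derived from a utility $U$, pays a cost $\psi$ for changing her beliefs, and faces a penalty $\Phi/\epsilon$ for disagreement. Two forms of the penalty lead to two implicit projected gradient schemes with step size $\alpha$. The main result \cite[Theorems 4.9 and 4.12]{PPXY} states that the beliefs converge to a point of price agreement if $U'$, $\psi'$ and $\Phi'$ are Lipschitz and $\alpha$ is below a threshold depending on $\epsilon$. It gives no rate. The later papers \cite{APXY1,APXY2} treat variational formulations of the bargaining problem, and we know of no stronger convergence theorem for these schemes.

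Two general theories are close to our subject. The Kurdyka--\L ojasiewicz method \cite{ABS,FGP} proves finite length for descent sequences along which a subgradient is controlled by the length of the step. That control is not given here. The second penalty moves with the prices, a relaxed step stops short of the face that constrains it, and a non-Lipschitz marginal cost allows a short step to balance a large force. We do borrow from that method the idea of bounding length by an integral over a decreasing scalar quantity. Consensus theory \cite{Mor,NOP,FSHA} provides agreement under nonlinear coupling and under individual constraints, and our use of shrinking price intervals comes from it. There, however, the agents agree on their states. Here they agree only on a price, which leaves most coordinates of a belief undetermined.

In this paper we remove the restriction on $\alpha\in(0,1]$ and the Lipschitz conditions on $U'$ and $\Phi'$, and we determine how far the condition on $\psi'$ can be weakened. For continuously differentiable data with the monotonicity and convexity properties of section \ref{setting}, the prices always tend to a common limit, at a rate that we estimate. If $\psi'$ has a concave modulus of continuity $\omega$, the beliefs converge provided that
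\begin{equation}\label{H}
\int_0^1\left(\frac{\Phi'(s)}{\omega^{-1}(c\,\Phi'(s))}\right)^{1/2}ds<\infty
\qquad\text{for every } c>0 ,
\end{equation}
where we have written the condition for even $\Phi$. In the Lipschitz case the integrand is constant, so every penalty is allowed. Whenever \eqref{H} fails, we construct a model with two agents and three states in which the prices converge and the beliefs do not. For even penalties we prove the convergence results on connected undirected networks, assuming that some price is attainable by all agents and, in the second scheme, that the weights are reversible with positive diagonal. Our proofs are independent of \cite{PPXY}. We do not retain its assertion that the limit is always an interior point, which is false as stated (see the end of section \ref{dynamics}).

The plan is the following. Section \ref{setting} describes the model. Section \ref{prelim} studies the reservation prices and bounds a single change of belief in terms of the resulting change of price. Section \ref{dynamics} treats the two schemes in turn and proves the main result, theorem \ref{main}. Section \ref{expo} uses exponential utilities to show that \eqref{H} is sharp. Two technical proofs are deferred to the appendices.

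\section{Problem formulation}\label{setting}

Consider a claim with non-constant payoff $F=(F_1,\dots,F_K)$, whose least and greatest values are $\underline F$ and $\overline F$. A belief is a point of the unit simplex $\Delta\subset\R^K$. There are $N\ge2$ agents. Agent $i$ has wealth $w_i$, risk level $r_i\ge0$ and position $\ell_i$, equal to $1$ for a seller and $-1$ for a buyer. Her reservation price $P_i(Q)$ under the belief $Q$ solves
\begin{equation}\label{price}
E_Q\big[U_i\big(w_i+\ell_i(P_i(Q)-F)\big)\big]=U_i(w_i)-r_i .
\end{equation}
Replacing the belief $x$ by $y$ costs her $\psi_i(y,x)$. The following assumptions are in force throughout.
\begin{itemize}
\item[(A1)] $U_i:\R\to\R$ is strictly increasing, concave and $C^1$.
\item[(A2)] $\psi_i:\Delta\times\Delta\to[0,\infty)$ vanishes on the diagonal and is convex and differentiable in its first variable. The corresponding gradient $\nabla_1\psi_i$ is continuous on $\Delta\times\Delta$.
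\item[(A3)] $\Phi:\R\to\R$ is strictly convex, $C^1$ and even, with $\Phi(0)=0$.
\end{itemize}
Norms are Euclidean and $\Pi$ denotes the nearest point projection. Gradients on $\Delta$ are taken in the hyperplane $\{h:\sum_kh_k=0\}$. This convention is harmless, since adding a multiple of $(1,\dots,1)$ to a vector does not change its projection onto $\Delta$. By (A2), $\nabla_1\psi_i(x,x)=0$ in the relative interior of $\Delta$, and hence everywhere by continuity.

A \emph{modulus} is a concave increasing bijection $\omega$ of $[0,\infty)$. We fix a modulus and a constant $M$ such that, for all $i$ and all $x,y,y'\in\Delta$,
\begin{equation}\label{modulus}
\|\nabla_1\psi_i(y,x)-\nabla_1\psi_i(y',x)\|\le M\omega(\|y-y'\|).
\end{equation}
This is no further assumption, because every continuous map on a compact set has such a modulus. We will often use that $\omega(s)/s$ is non-increasing, so that $\omega(Cs)\le C\omega(s)$ for $C\ge1$.

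Let $\Dcal=\Delta^N$, and let the bargaining powers $\lambda_i\ge0$ have sum one. For a connected graph on the agents with edge set $\Ecal$, put
\[
L_P(y,x)=\sum_i\lambda_i\psi_i(y_i,x_i)+\frac1\epsilon\sum_{\{i,j\}\in\Ecal}\Phi\big(P_i(y_i)-P_j(y_j)\big).
\]
Alternatively, each agent may compare her new price with an average of the previous prices:
\[
L^\lambda_P(y,x)=\sum_i\lambda_i\psi_i(y_i,x_i)+\frac1\epsilon\sum_i\Phi\Big(P_i(y_i)-\sum_jW_{ij}P_j(x_j)\Big).
\]
For this second functional we assume that
\begin{itemize}
\item[(A4)] $W$ is an irreducible stochastic matrix, and $\lambda_i>0$, $W_{ii}>0$ and $\lambda_iW_{ij}=\lambda_jW_{ji}$ for all $i,j$.
\end{itemize}
Given $\alpha\in(0,1]$ and $\epsilon>0$, an \emph{orbit} is any sequence $x(t)=(Q_1(t),\dots,Q_N(t))$ in $\Dcal$ such that
\begin{equation}\label{scheme}
x(t+1)=(1-\alpha)x(t)+\alpha\,\Pi_\Dcal\big[x(t)-\nabla_1L(x(t+1),x(t))\big].
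\end{equation}
We speak of the \emph{first scheme} if $L=L_P$ and of the \emph{second scheme} if $L=L_P^\lambda$. The prices and their spread along an orbit are
\[
p_i(t)=P_i(Q_i(t)),\qquad R(t)=\max_ip_i(t)-\min_ip_i(t).
\]
The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the data, including $\alpha$ and $\epsilon$, but not on the time or the orbit.

The setting of \cite{PPXY}, which we call the \emph{bilateral model}, has one seller $A$ and one buyer $B$, with $p_A(0)>p_B(0)$, $(\lambda_A,\lambda_B)=(\lambda,1-\lambda)$ and $W_{ij}=\lambda_j$. Up to the factor $1/\epsilon$, its two penalties are
\[
\Phi\big(P_B(y_B)-P_A(y_A)\big)\quad\text{and}\quad
\Phi\big(P_B(y_B)-\bar p\big)+\Phi\big(\bar p-P_A(y_A)\big),
\]
where $\bar p=\lambda P_A(x_A)+(1-\lambda)P_B(x_B)$. It allows $\lambda\in\{0,1\}$, and it allows $\Phi$ to have its minimum at $0$ without being even. Both possibilities are covered in corollary \ref{bilateral}.

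\section{Preliminary results on reservation prices and belief revisions}\label{prelim}

\subsection{Properties of the price functions}
Our arguments use no convexity of $P_i$. They rely instead on item (ii) below, which says that $P_i$ is pseudolinear in the sense of \cite{CC}. Item (i) is essentially contained in \cite[Section 3]{PPXY}. Let $\tilde r_i\ge0$ be defined by $U_i(w_i-\tilde r_i)=U_i(w_i)-r_i$.

\begin{lemma}\label{P}
There is $\kappa\ge1$, depending only on $F$ and on the $U_i,w_i,r_i$, such that the following hold for every $i$.
\begin{itemize}
\item[(i)] $P_i$ is well defined and $C^1$, with range $I_i=[\underline F-\ell_i\tilde r_i,\overline F-\ell_i\tilde r_i]$. Beliefs carried by $\{F=\underline F\}$ give the left endpoint, and beliefs carried by $\{F=\overline F\}$ give the right one.
\item[(ii)] For $x,y\in\Delta$ there is $\theta\in[1/\kappa,\kappa]$ with
$\langle\nabla P_i(y),y-x\rangle=\theta\,(P_i(y)-P_i(x))$.
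\item[(iii)] If $g=\nabla P_i(y)$, then $g_k-g_l=\theta_{kl}(F_k-F_l)$ with $\theta_{kl}\in[1/\kappa,\kappa]$.
\end{itemize}
\end{lemma}

The proof is in appendix \ref{appA}. We denote by $\sigma$ the least positive difference between two values of $F$, and set $\Gamma=\kappa^2/\sigma$. A common limit price can exist only if
\begin{equation}\label{compat}
I_1\cap\dots\cap I_N\ne\emptyset .
\end{equation}

\subsection{The response of one agent to a force}
We need a form of the Baillon--Haddad inequality \cite{BH} that holds for any modulus and up to the boundary of the simplex. For $\zeta\in\R^K$, write $\osc\zeta=\max_k\zeta_k-\min_k\zeta_k$.

\begin{lemma}\label{coco}
Let $\varphi:\Delta\to[0,\infty)$ be convex and differentiable, with $\|\nabla\varphi(v)-\nabla\varphi(v')\|\le M'\omega(\|v-v'\|)$. Suppose that $\varphi(x)=0$ and $\nabla\varphi(x)=0$. If $y\in\Delta$ and $\zeta=\nabla\varphi(y)$, then
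\[
s\osc\zeta\le(1-s)\langle\zeta,y-x\rangle+4M's\,\omega(s)\qquad\text{for all } s\in[0,1].
\]
\end{lemma}

\begin{proof}
Let $e_k$ and $e_l$ be vertices of $\Delta$ corresponding to a largest and a smallest coordinate of $\zeta$. Put $x'=x+s(e_k-x)$ and $y'=y+s(e_l-y)$. These points lie in $\Delta$, within $\sqrt2s$ of $x$ and $y$ respectively. Convexity and the bound on $\nabla\varphi$ give
\begin{gather*}
\varphi(y)+\langle\zeta,x'-y\rangle\le\varphi(x')\le2M's\,\omega(s),\\
0\le\varphi(y')\le\varphi(y)+\langle\zeta,y'-y\rangle+2M's\,\omega(s).
\end{gather*}
Hence $\langle\zeta,x'-y'\rangle\le4M's\,\omega(s)$. It remains to note that $x'-y'=s(e_k-e_l)-(1-s)(y-x)$.
\end{proof}

The projection onto $\Dcal$ acts on each agent separately. In either scheme, agent $i$ therefore passes from a belief $x$ to a belief $y$ satisfying
\begin{equation}\label{step}
y=(1-\alpha)x+\alpha z,\qquad z=\Pi_\Delta\big[x-\lambda_i\nabla_1\psi_i(y,x)+f\,\nabla P_i(y)\big],
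\end{equation}
for a real number $f$ that we call the \emph{force}. The next result is the basic estimate of the paper. The point of item (ii) is that the force does not appear in it.

\begin{proposition}\label{one}
Let $x,y\in\Delta$ satisfy \eqref{step}. Put $h=y-x$, $\delta=P_i(y)-P_i(x)$ and $M'=M+\sqrt2/(\alpha\,\omega(\sqrt2))$.
\begin{itemize}
\item[(i)] $\|h\|^2\le\alpha\kappa f\delta$. In particular, $f\delta>0$ unless $y=x$.
\item[(ii)] $\|h\|^2\le8\alpha M'\Gamma|\delta|\,\omega(2\Gamma|\delta|)$.
\item[(iii)] Suppose that $f\neq0$. Let $\rho$ be the distance from $P_i(x)$ to the right endpoint of $I_i$ if $f>0$, and to the left endpoint if $f<0$. Then
\[
|f|\le C\omega(|\delta|)\qquad\text{or}\qquad\rho\le C|\delta| ,
\]
with $C$ independent of $x$, $y$ and $f$.
\end{itemize}
\end{proposition}

\begin{proof}
The function $\varphi(v)=\lambda_i\psi_i(v,x)+\|v-x\|^2/(2\alpha)$ satisfies the hypotheses of lemma \ref{coco}. Put $\zeta=\nabla\varphi(y)$, $Z=\osc\zeta$ and $g=\nabla P_i(y)$. Since $z-x=h/\alpha$, the variational characterization of the projection reads
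\begin{equation}\label{VI}
\langle fg-\zeta,v-z\rangle\le0\qquad\text{for all }v\in\Delta .
\end{equation}
Convexity gives $\langle\nabla_1\psi_i(y,x),h\rangle\ge\psi_i(y,x)\ge0$. Together with \eqref{VI} for $v=x$, this yields
\begin{equation}\label{work}
\|h\|^2/\alpha\le\langle\zeta,h\rangle\le f\langle g,h\rangle .
\end{equation}
Item (i) follows from lemma \ref{P}(ii).

If $f=0$ there is nothing more to prove. We treat $f>0$, so that $\delta\ge0$. For $f<0$ the argument is the same, with $\underline F$ in place of $\overline F$. We claim that
\begin{equation}\label{key}
\langle\zeta,h\rangle\le\Gamma Z\delta .
\end{equation}

\emph{Case 1: $f\le\kappa Z/\sigma$.} Then \eqref{work} gives $\langle\zeta,h\rangle\le\kappa f\delta\le\Gamma Z\delta$.

\emph{Case 2: $f>\kappa Z/\sigma$.} Let $S=\{k:F_k=\overline F\}$. By lemma \ref{P}(iii), $g$ is constant on $S$ and is smaller by at least $\sigma/\kappa$ off $S$. Thus every coordinate of $fg-\zeta$ in $S$ exceeds every coordinate outside $S$, and \eqref{VI} forces $z$ to be carried by $S$. Let $\mu=\sum_{l\notin S}x_l$, and obtain $v$ from $x$ by moving this mass to one state of $S$. Then $\langle g,v-z\rangle=0$, so \eqref{VI} gives $\langle\zeta,z\rangle\le\langle\zeta,v\rangle$. Consequently
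\[
\langle\zeta,h\rangle\le\alpha\langle\zeta,v-x\rangle\le\alpha\mu Z,
\qquad
\kappa\delta\ge\langle g,h\rangle=\alpha\langle g,z-x\rangle\ge\alpha\mu\sigma/\kappa .
\]
These two inequalities prove \eqref{key}. In this case lemma \ref{P} also gives
\begin{equation}\label{room}
\rho=P_i(v)-P_i(x)\le\kappa^2(\overline F-\underline F)\mu\le C\delta .
\end{equation}

Next we show that, in both cases,
\begin{equation}\label{Z}
Z\le8M'\omega(2\Gamma\delta).
\end{equation}
If $\delta=0$, then $y=x$ and $\zeta=0$. If $2\Gamma\delta\ge1$, apply lemma \ref{coco} with $s=1$. Otherwise apply it with $s=2\Gamma\delta$; by \eqref{key} it gives $sZ\le sZ/2+4M's\,\omega(s)$.

Item (ii) follows from \eqref{work}, \eqref{key} and \eqref{Z}. Item (iii) follows from \eqref{Z} in case 1 and from \eqref{room} in case 2.
\end{proof}

\section{The projected gradient schemes without a step size restriction}\label{dynamics}

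When a single round $t$ is under discussion, we write $p=p(t)$, $q=p(t+1)$ and $\delta_i=q_i-p_i$. The forces in the first and second schemes are, respectively,
\[
f_i=\frac1\epsilon\sum_{j:\{i,j\}\in\Ecal}\Phi'(q_j-q_i)
\qquad\text{and}\qquad
f_i=\frac1\epsilon\Phi'\big((Wp)_i-q_i\big).
\]

\subsection{General properties of orbits}

\begin{lemma}\label{basic}
Every point of $\Dcal$ is the initial point of an orbit. Along any orbit, the intervals $[\min_ip_i(t),\max_ip_i(t)]$ are non-increasing in $t$. In the second scheme, moreover,
\begin{equation}\label{lazy}
p_i(t+1)-p_i(t)=d_i(t)\,\big(Wp(t)-p(t)\big)_i\qquad\text{with } d_i(t)\in[0,1].
\end{equation}
\end{lemma}

\begin{proof}
As a function of $x(t+1)$, the right side of \eqref{scheme} maps $\Dcal$ continuously into itself. Existence follows from Brouwer's theorem.

In the first scheme, an agent with maximal $q_i$ has $f_i\le0$, so $q_i\le p_i$ by proposition \ref{one}(i). The minimum is treated symmetrically. In the second scheme, if $\delta_i\ne0$ then $(Wp)_i-q_i$ has the sign of $\delta_i$, so $q_i$ lies strictly between $p_i$ and $(Wp)_i$. This gives both remaining assertions.
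\end{proof}

\begin{remark}
If $\nabla_1L$ is Lipschitz and $\alpha$ is small, the map in this proof is a contraction and the orbit is unique. We do not claim uniqueness in general. Our convergence results apply to every orbit.
\end{remark}

Put $\vartheta_c(v)=\min\{cv,\ \omega^{-1}(c\,\Phi'(cv))\}$. We say that a non-increasing sequence $V_t$, with decrements $D_t=V_t-V_{t+1}$, \emph{controls} an orbit if, for all $t$,
\begin{itemize}
\item[(a)] $cR(t)\le V_t\le CR(t)$;
\item[(b)] $D_t\ge\vartheta_c(V_t)$;
\item[(c)] $\|x(t+1)-x(t)\|^2\le CD_t\,\omega(D_t)$.
\end{itemize}

\begin{lemma}\label{control}
Along a controlled orbit, all prices converge to one limit $P^*$, and $|p_i(t)-P^*|\le R(t)$. Whenever $R(t)>0$,
\begin{equation}\label{rate}
t\le C\int_{cR(t)}^{R(0)}\left(\frac1s+\frac1{\omega^{-1}(c\,\Phi'(s))}\right)ds .
\end{equation}
For every $t$,
\begin{equation}\label{length}
\sum_{n\ge t}\|x(n+1)-x(n)\|\le C\int_0^{R(t)}\left(\sqrt{\frac{\omega(s)}s}+\sqrt{\frac{\Phi'(s)}{\omega^{-1}(c\,\Phi'(s))}}\right)ds .
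\end{equation}
\end{lemma}

\begin{proof}
Fix $c_1>0$ so small that (b) holds with $\vartheta=\vartheta_{c_1}$ and that $c_1V_t\le R(t)$. The function $\vartheta$ is increasing and positive on $(0,\infty)$, and $D_t\to0$. Hence $V_t\to0$, and the intervals of lemma \ref{basic} shrink to a point $P^*$.

If $R(t)>0$, then for $n<t$ we have $1\le D_n/\vartheta(V_n)\le\int_{V_{n+1}}^{V_n}dv/\vartheta(v)$. Summing and substituting $s=c_1v$ gives \eqref{rate}.

The function $\Theta(v)=\big(\omega(\vartheta(v))/\vartheta(v)\big)^{1/2}$ is non-increasing. If $V_n>0$, then (b) and (c) give
\[
\|x(n+1)-x(n)\|\le CD_n\sqrt{\omega(D_n)/D_n}\le CD_n\Theta(V_n)\le C\int_{V_{n+1}}^{V_n}\Theta(v)\,dv .
\]
If $V_n=0$, the step vanishes by (c). We sum, distinguish the two terms in the definition of $\vartheta$, and substitute $s=c_1v$ to obtain \eqref{length}.
\end{proof}

\subsection{Bargaining dynamics for the first scheme}

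\begin{proposition}\label{first}
If \eqref{compat} holds, every orbit of the first scheme is controlled.
\end{proposition}

\begin{proof}
Let $m=|\Ecal|$. For an edge $e=\{i,j\}$ put $a_e=|p_i-p_j|$ and $b_e=|q_i-q_j|$, and let $b=\max_eb_e$. With $\Phi^{-1}$ the inverse of $\Phi$ on $[0,\infty)$, define
\[
V_t=\Phi^{-1}\Big(\frac1m\sum_e\Phi(a_e)\Big).
\]
Since $\Phi^{-1}$ is concave, $\max_ea_e/m\le V_t\le\max_ea_e$. The graph is connected, so (a) follows. By proposition \ref{one}(i) and the formula for the forces,
\[
0\le\epsilon\sum_if_i\delta_i=\sum_{\{i,j\}\in\Ecal}\Phi'(q_i-q_j)(\delta_j-\delta_i)\le\sum_e\Phi'(b_e)(a_e-b_e).
\]
The last sum is at most $\sum_e(\Phi(a_e)-\Phi(b_e))$, so $D_t\ge0$. If $b=0$, all forces vanish, $x(t+1)=x(t)$ and $V_t=0$, so (b) and (c) hold. Assume from now on that $b>0$.

We first prove that
\begin{equation}\label{totalwork}
\epsilon\sum_if_i\delta_i\le m^2\,\Phi'(b)D_t .
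\end{equation}
Let $v(\tau)=\Phi^{-1}\big(\frac1m\sum_e\Phi((a_e-\tau)_+)\big)$. We have $v(0)=V_t$ and $v(\tau)\le\max_e(a_e-\tau)_+$. As long as $v(\tau)>0$, it follows that
\[
v'(\tau)=-\frac{\sum_e\Phi'((a_e-\tau)_+)}{m\,\Phi'(v(\tau))}\le-\frac1m .
\]
Thus $v(\tau)=V_{t+1}$ for some $\tau\in[0,mD_t]$. For this $\tau$, convexity gives
\[
0=\sum_e\big(\Phi((a_e-\tau)_+)-\Phi(b_e)\big)\ge\sum_e\Phi'(b_e)(a_e-b_e-\tau),
\]
which proves \eqref{totalwork}.

Next we find an agent who feels a large force and has room to move. Take $p^\circ\in\bigcap_iI_i$ and an edge $\{j,k\}$ with $q_j-q_k=b$. Either $q_j\ge p^\circ+b/2$ or $q_k\le p^\circ-b/2$. The two cases are symmetric, and we assume the former. Sum the forces over $S=\{i:q_i\ge q_j\}$. The edges inside $S$ cancel, and each edge leaving $S$ contributes a negative term. Therefore $\epsilon\sum_{i\in S}f_i\le-\Phi'(b)$, and some $i\in S$ has $f_i\le-\Phi'(b)/(N\epsilon)$.

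For this agent, $\rho\ge p_i-p^\circ\ge q_i-p^\circ\ge b/2$. Also $|\delta_i|\le Nm^2D_t$, because all terms on the left of \eqref{totalwork} are non-negative. Proposition \ref{one}(iii) now gives
\[
\Phi'(b)\le C\omega(D_t)\qquad\text{or}\qquad b\le CD_t .
\]

Recall that $V_{t+1}\le b$. If the second alternative holds, or if $V_{t+1}<V_t/2$, then $V_t\le CD_t$, which gives (b). In that event every price moves by at most $R(t)\le CD_t$, by lemma \ref{basic}, and (c) follows from proposition \ref{one}(ii). Otherwise $\Phi'(V_t/2)\le\Phi'(b)\le C\omega(D_t)$. This gives (b), and (c) follows from proposition \ref{one}(i) and \eqref{totalwork}.
\end{proof}

\subsection{Bargaining dynamics for the second scheme}
Here the controlling quantity is the total price movement still to come. We must bound it without any lower bound on the factors $d_i(t)$ in \eqref{lazy}.

\begin{lemma}\label{TV}
Assume (A4). There is $C$, depending only on $W$ and $(\lambda_i)$, such that every sequence satisfying \eqref{lazy} obeys
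\[
\sum_{n\ge t}\sum_i|p_i(n+1)-p_i(n)|\le CR(t).
\]
\end{lemma}

Bounds of this kind are known for unrestricted products of relaxed projections \cite{GT}. The proof in appendix \ref{appB} adapts to simultaneous moves the potential used by Coppersmith, Tetali and Winkler \cite{CTW} for meeting times of random walks.

\begin{proposition}\label{second}
If \eqref{compat} and (A4) hold, every orbit of the second scheme is controlled.
\end{proposition}

\begin{proof}
Let $V_t$ be the double sum in lemma \ref{TV}. Then $V_t\le CR(t)$ and $D_t=\sum_i|\delta_i|$, so (c) follows from proposition \ref{one}(ii). We will show that
\begin{equation}\label{progress}
D_t\ge\vartheta_c(R(t)).
\end{equation}
This implies (b), after decreasing $c$. It also implies $R(t)\to0$. Since $R(n)-R(n+1)\le D_n$, we then have $R(t)\le V_t$, which completes (a).

Let $R=R(t)>0$ and $p^\circ\in\bigcap_iI_i$. By symmetry we may assume that $\max_ip_i\ge p^\circ+R/2$. There are at most $N$ distinct prices, so some price $\theta\ge\max_ip_i-R/4$ is such that $(\theta-R/(4N),\theta)$ contains no price. The set $S=\{i:p_i\ge\theta\}$ is non-empty and proper. Reversibility and irreducibility give
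\[
\sum_{i\in S}\lambda_i(Wp-p)_i=\sum_{i\in S,\,j\notin S}\lambda_iW_{ij}(p_j-p_i)\le-cR .
\]
Hence some agent $i$ satisfies
\begin{equation}\label{leader}
(Wp-p)_i\le-cR,\qquad p_i-\min I_i\ge R/4 .
\end{equation}
If $|\delta_i|\ge cR/2$, then \eqref{progress} holds. If not, then $(Wp)_i-q_i\le-cR/2$, so $f_i\le-\Phi'(cR/2)/\epsilon$. Proposition \ref{one}(iii) then yields $\Phi'(cR/2)\le C\omega(D_t)$ or $R\le CD_t$, and either inequality gives \eqref{progress}.
\end{proof}

\subsection{Convergence of prices and beliefs}

\begin{theorem}\label{main}
Assume (A1)--(A3) and \eqref{compat}, and also (A4) for the second scheme. Let $\omega$ be as in \eqref{modulus}. For every $\alpha\in(0,1]$ and every $\epsilon>0$, orbits exist from all initial beliefs, and every orbit has the following properties.
\begin{itemize}
\item[(i)] All reservation prices converge to a common limit $P^*$. We have $|p_i(t)-P^*|\le R(t)$, and $R(t)$ satisfies \eqref{rate}.
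\item[(ii)] If \eqref{H} holds, the orbit has finite length, with tails bounded by \eqref{length}. Its limit $x^*$ is a fixed point at which every agent quotes $P^*$, and $(x^*,x^*)$ is a global minimizer of both $L_P$ and $L^\lambda_P$.
\end{itemize}
\end{theorem}

\begin{proof}
Combine lemmas \ref{basic} and \ref{control} with propositions \ref{first} and \ref{second}. The first integrand in \eqref{length} is $O(s^{-1/2})$, and the second is integrable by \eqref{H}. Thus the orbit has finite length and converges. By continuity, all prices at $x^*$ equal $P^*$. Both functionals are non-negative, and they vanish at $(x^*,x^*)$ together with their gradients in the first variable.
\end{proof}

Applying (i) to a constant orbit shows that every fixed point is a point of price agreement, even on the boundary of $\Dcal$.

\begin{corollary}\label{rates}
Under the assumptions of theorem \ref{main}, the following hold.
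\begin{itemize}
\item[(i)] If $\omega(s)=s$, the beliefs converge for every $\Phi$, and $\|x(t)-x^*\|\le CR(t)$. If also $\liminf_{s\downarrow0}\Phi'(s)/s>0$, then $R(t)\le Ce^{-ct}R(0)$.
\item[(ii)] Let $\omega(s)=s^\gamma$ with $0<\gamma\le1$, and $\Phi(s)=|s|^{1+\beta}$ with $\beta>0$. Then $R(t)\le Ce^{-ct}R(0)$ if $\beta\le\gamma$, and $R(t)\le Ct^{-\gamma/(\beta-\gamma)}$ if $\beta>\gamma$. Condition \eqref{H} holds if and only if $\gamma>\beta/(\beta+2)$.
\end{itemize}
\end{corollary}

\begin{proof}
In (i) the integrand of \eqref{length} is constant, and under the extra hypothesis that of \eqref{rate} is at most $C/s$. In (ii), $\omega^{-1}(c\,\Phi'(s))$ is a multiple of $s^{\beta/\gamma}$, so the integrand of \eqref{H} is a multiple of $s^{(\beta-\beta/\gamma)/2}$. The assertions follow by integration, since $R(0)\le C$.
\end{proof}

We now return to the setting of \cite{PPXY}.

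\begin{corollary}\label{bilateral}
Consider either scheme in the bilateral model, under (A1) and (A2). Let $\lambda\in[0,1]$, $\alpha\in(0,1]$ and $\epsilon>0$, and let $\Phi$ be strictly convex and $C^1$ with minimum $\Phi(0)=0$. Then the conclusions of theorem \ref{main} and corollary \ref{rates} hold, with $\Phi(-|s|)$ in place of $\Phi(s)$ in the conditions and estimates. Along every orbit,
\begin{equation}\label{mono}
p_B(t)\le p_B(t+1)<p_A(t+1)\le p_A(t).
\end{equation}
If $\omega(s)=s$, then for $i=A,B$,
\begin{equation}\label{uniform}
\sum_{t\ge0}\|Q_i(t+1)-Q_i(t)\|\le4\Gamma\sqrt{1+M}\;|P^*-p_i(0)| ,
\end{equation}
where the constant does not depend on $\alpha$, $\epsilon$, $\lambda$ or $\Phi$.
\end{corollary}

\begin{proof}
Existence of orbits does not use evenness. We prove \eqref{mono} by induction, starting from $p_B<p_A$ and using proposition \ref{one}(i). In the first scheme, $f_A=-f_B$ has the sign of $q_B-q_A$. If $q_B\ge q_A$, then $q_A\ge p_A>p_B\ge q_B$, which is absurd. So $q_B<q_A$ and $f_A<0<f_B$, which gives \eqref{mono}. In the second scheme, $f_i$ has the sign of $\bar p-q_i$. Hence $q_i$ either equals $p_i$ or lies strictly between $p_i$ and $\bar p$. This gives \eqref{mono}, with $q_B\le\bar p\le q_A$.

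It follows that $\Phi'$ is evaluated only at non-positive arguments. We may therefore replace $\Phi$ by $\Phi(-|s|)$, which satisfies (A3). Moreover $\min I_A\le\min I_B\le p_B(0)<p_A(0)\le\max I_A\le\max I_B$. Thus $[p_B(0),p_A(0)]\subset I_A\cap I_B$, and \eqref{compat} holds.

Theorem \ref{main} now applies, except to the second scheme with $\lambda\in\{0,1\}$. In that case take $V_t=R(t)$. By \eqref{mono}, $D_t=|\delta_A|+|\delta_B|$, so (a) and (c) hold. The seller satisfies \eqref{leader} if $\lambda=0$, and the buyer satisfies its mirror image if $\lambda=1$. The argument after \eqref{leader} gives (b), and we conclude as before.

Finally, for $\omega(s)=s$, proposition \ref{one}(ii) gives $\|h\|^2\le16(1+M)\Gamma^2\delta^2$. Taking square roots and summing, with \eqref{mono}, proves \eqref{uniform}.
\end{proof}

\begin{remark}
Three points of comparison with \cite{PPXY} should be recorded.
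\begin{itemize}
\item[(i)] Convergence is deduced there from the proof of Theorem 4.5, which concerns arbitrary Lipschitz fields and uses the invalid inequality $\|a+b\|^2\le\|a\|^2+\|b\|^2$. Convergence fails in that generality: for rotation by a right angle on the unit disc, the only fixed point is the center, and it is repelling. Some structure, such as lemma \ref{P}, has to be used.
\item[(ii)] The limit need not be interior. Take $F=(2,1,0)$, $r_A=r_B=0$, $Q_A(0)=(0,1,0)$, $Q_B(0)=(0,0,1)$ and $\psi_A(y,x)=\|y-x\|^2/2$. For the seller, $f\le0$ and $\zeta$ is a positive multiple of $h$. If $h_1>0$, then $z_1>0$ and some $h_l<0$, so $(fg-\zeta)_1<(fg-\zeta)_l$. This contradicts \eqref{VI}, so the seller always gives the first state probability zero. In the Lipschitz case, \eqref{uniform} does give an interior limit when $R(0)$ is small relative to the distance from the initial beliefs to the boundary.
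\item[(iii)] Section 5 of \cite{PPXY} reports monotone prices for the second scheme only. By \eqref{mono}, they are monotone along exact orbits of both.
\end{itemize}
\end{remark}

\section{Sharpness in the case of exponential utility functions}\label{expo}

We now show that \eqref{H} cannot be weakened, however regular the utilities are. Non-convergent descent sequences are known in other settings; see \cite{BP}. Our example is obtained by prescribing an orbit and then fitting the costs to it.

Consider the bilateral model with $K=3$, $F=(1,0,0)$, $r_A=r_B=0$, $\lambda=1/2$ and $U_i(w)=(1-e^{-\eta_iw})/\eta_i$, where $\eta_i>0$. Write beliefs as
\[
Q[u,v]=\Big(u,\ \frac{1-u}2+v,\ \frac{1-u}2-v\Big).
\]
Solving \eqref{price} gives
\[
P_i(Q[u,v])=\pi_i(u):=\frac{\ell_i}{\eta_i}\ln\big(1+(e^{\ell_i\eta_i}-1)u\big).
\]
Each $\pi_i$ is an increasing diffeomorphism of $[0,1]$, and the coordinate $v$ has no effect on prices.

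\begin{theorem}\label{sharp}
Let $\omega$ be a modulus and let $\Phi$ satisfy (A3). Suppose that \eqref{H} fails. For any $\alpha\in(0,1]$, any $\epsilon>0$ and either scheme, there are costs $\psi_A,\psi_B$ satisfying (A2) with the following properties.
\begin{itemize}
\item[(i)] Each $\psi_i$ is strongly convex in its first variable, and
\[
\|\nabla_1\psi_i(y,x)-\nabla_1\psi_i(y',x')\|\le C\omega\big(\|y-y'\|+\|x-x'\|\big).
\]
\item[(ii)] The model above has an orbit, contained in a compact subset of the relative interior of $\Dcal$, along which neither agent's beliefs converge.
\end{itemize}
\end{theorem}

\begin{proof}
The integral in \eqref{H} diverges for some $c=c_0$, and then for all smaller $c$. We will choose first $c_0$ and then $s_0\in(0,1/4]$ small.

\emph{The prices.} Define $s_t$ recursively by
\begin{equation}\label{rec}
s_t-s_{t+1}=\omega^{-1}\big(c_0\Phi'(s_{t+1})\big)=:\delta_t .
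\end{equation}
This determines a unique $s_{t+1}\in(0,s_t)$, and both $s_t$ and $\delta_t$ decrease to zero. The function $a\mapsto a/\omega^{-1}(a)$ is non-increasing, so
\begin{equation}\label{diverge}
\sum_t\sqrt{\delta_t\,\omega(\delta_t)}
=\sum_t\delta_t\sqrt{\frac{c_0\Phi'(s_{t+1})}{\omega^{-1}(c_0\Phi'(s_{t+1}))}}
\ge\int_0^{s_0}\sqrt{\frac{c_0\Phi'(s)}{\omega^{-1}(c_0\Phi'(s))}}\,ds=\infty .
\end{equation}
Prescribe $p_i(t)=\frac12+\ell_is_t/2$ for the first scheme and $p_i(t)=\frac12+\ell_is_t$ for the second. In both cases the forces in round $t$ are
\[
f_i=-\ell_i\Phi'(s_{t+1})/\epsilon=-\ell_i\,\omega(\delta_t)/(c_0\epsilon).
\]

\emph{The beliefs.} Put $Q_i(t)=Q[\pi_i^{-1}(p_i(t)),v_t]$, where
\[
v_0=0,\qquad v_{t+1}=v_t\pm\sqrt{\delta_t\,\omega(\delta_t)} .
\]
To choose the signs, fix $\bar v>0$ such that the points $Q[\pi_i^{-1}(p),v]$ with $p\in[\frac14,\frac34]$ and $|v|\le2\bar v$ lie in the relative interior of $\Delta$. Use the plus sign until $v_t\ge\bar v$, then the minus sign until $v_t\le0$, and repeat. If $s_0$ is small, the steps are at most $\bar v$, so $|v_t|\le2\bar v$. By \eqref{diverge} every phase ends, and hence $v_t$ does not converge.

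Fix $i$, and put $h_t=Q_i(t+1)-Q_i(t)$ and $\zeta_t=f_i\nabla P_i(Q_i(t+1))$. The derivative $\pi_i'$ is bounded above and away from zero, and $\delta_t\le\omega(\delta_t)/\omega(1)$. So there is $C_1$, depending only on $\pi_A$, $\pi_B$ and $\omega$, such that
\[
\|h_t\|^2\le C_1\delta_t\,\omega(\delta_t),\qquad
\langle\zeta_t,h_t\rangle\ge\frac{\delta_t\,\omega(\delta_t)}{C_1c_0\epsilon}.
\]
Choose $c_0$ so that $1/(C_1c_0\epsilon)\ge1+(1+1/\alpha)C_1$. Then choose $s_0$ so small that, in addition to the requirement above, $Q_i(t)+h_t/\alpha\in\Delta$ for all $t$ and both agents. The vectors $\xi_t=\zeta_t-(1+1/\alpha)h_t$ satisfy
\begin{equation}\label{xi}
b_t:=\langle\xi_t,h_t\rangle\ge\delta_t\,\omega(\delta_t),\qquad\|\xi_t\|\le C\omega(\delta_t).
\end{equation}

\emph{The costs.} Let $H$ be Huber's function, given by $H(0)=0$ and $H'(a)=\max\{-1,\min\{1,a\}\}$. Put $\chi_t(p)=(1-4|p-p_i(t)|/\delta_t)_+$. The sets $\{\chi_t>0\}$ are disjoint, because $p_i(t)$ is monotone and $|p_i(t+1)-p_i(t)|\ge\delta_t/2\ge(\delta_t+\delta_{t+1})/4$. Define
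\[
\psi_i(y,x)=\|y-x\|^2+2\sum_{t\ge0}\chi_t(P_i(x))\,b_t\,H\!\left(\frac{\langle\xi_t,y-x\rangle}{b_t}\right).
\]
For each $x$, at most one term of the sum is present. Thus $\psi_i$ is non-negative, vanishes on the diagonal, and is differentiable and strongly convex in $y$.

The gradient in $y$ of the term with index $t$ is
\[
\chi_t(P_i(x))\,H'\big(\langle\xi_t,y-x\rangle/b_t\big)\,\xi_t .
\]
By \eqref{xi}, it is bounded by $C\omega(\delta_t)$ and is Lipschitz in $(y,x)$ with constant $C\omega(\delta_t)/\delta_t$. Between two points at distance $d$ it therefore varies by at most $C\omega(\delta_t)\min\{1,d/\delta_t\}\le C\omega(d)$. Any two points involve at most two terms. This proves (i), and with it (A2).

\emph{The equation of motion.} At $x=Q_i(t)$ and $y=Q_i(t+1)$ we have $\frac12\nabla_1\psi_i(y,x)=h_t+\xi_t$. Hence
\[
x-\tfrac12\nabla_1\psi_i(y,x)+f_i\nabla P_i(y)=x+h_t/\alpha .
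\]
This point lies in $\Delta$, so it is its own projection and \eqref{step} holds. The prescribed sequence is therefore an orbit, which proves (ii).
\end{proof}

Theorems \ref{main} and \ref{sharp} combine into a characterization.

\begin{corollary}
Fix a modulus $\omega$, a penalty satisfying (A3), parameters $\alpha\in(0,1]$ and $\epsilon>0$, and one of the two schemes. Consider all models satisfying the assumptions of theorem \ref{main} with these data. The following are equivalent:
\begin{itemize}
\item[(i)] condition \eqref{H} holds;
\item[(ii)] every orbit of every such model has finite length;
\item[(iii)] every orbit of every such model converges.
\end{itemize}
For $\Phi(s)=s^2$ and $\omega(s)=s^\gamma$, they hold if and only if $\gamma>1/3$.
\end{corollary}

\begin{remark}
The construction has two further consequences.
\begin{itemize}
\item[(i)] It uses only that $\pi_i$ is an increasing diffeomorphism, so it also applies to risk neutral agents. For them $L(\cdot,x)$ is convex, and the successor of $x$ is the unique minimizer of $L(y,x)+\|y-x\|^2/(2\alpha)$ over $(1-\alpha)x+\alpha\Dcal$. Oscillation thus occurs even when orbits are unique.
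\item[(ii)] The failure of \eqref{H} was needed only to make $v_t$ oscillate. For every $\omega$ and $\Phi$, we obtain an orbit whose spread is a multiple of the solution of \eqref{rec}. In the setting of corollary \ref{rates}(ii) with $\beta>\gamma$, the mean value theorem gives $s_{t+1}^{1-\beta/\gamma}-s_t^{1-\beta/\gamma}\le C$. The exponent $\gamma/(\beta-\gamma)$ in that corollary is therefore optimal.
\end{itemize}
\end{remark}

\section{Conclusion}

Agreement on a price and convergence of beliefs are distinct properties of these schemes. Under the assumptions of section \ref{setting}, the first holds for every step size in $(0,1]$ and every penalty weight, as soon as some price is attainable by all agents. The second is guaranteed for all costs with a given modulus exactly when \eqref{H} holds. Both results rest on proposition \ref{one}, by which a price concession $\delta$ is accompanied by a change of belief of order at most $\sqrt{\delta\,\omega(\delta)}$, whatever the pressure to agree.

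\appendix

\section{Proof of Lemma \ref{P}}\label{appA}

We drop the index $i$. By (A1), $U'>0$ and $U(w)\to-\infty$ as $w\to-\infty$, so $\tilde r$ is well defined. Put $u(s)=\ell\,[U(w-\tilde r)-U(w-\ell s)]$. Then $u'(s)=U'(w-\ell s)>0$ and $u(\ell\tilde r)=0$, and \eqref{price} becomes
\begin{equation}\label{implicit}
\sum_kQ_k\,u(F_k-P)=0 .
\end{equation}
The left side is strictly decreasing in $P$. It is non-negative at the left endpoint of $I$ and non-positive at the right endpoint. It vanishes there for beliefs carried by $\{F=\underline F\}$ and $\{F=\overline F\}$ respectively. The implicit function theorem now gives (i). It also shows that, up to a multiple of $(1,\dots,1)$, the gradient $\nabla P(y)$ is the vector with coordinates
\[
g_k=\frac{u(F_k-P(y))}{n(y)},\qquad n(y)=\sum_jy_j\,u'(F_j-P(y)).
\]
All the arguments of $u$ and $u'$ lie in the compact interval with center $\ell\tilde r$ and radius $\overline F-\underline F$. Let $\kappa$ bound, for all agents, the ratio of the maximum to the minimum of $u'$ on that interval. Item (iii) follows from the mean value theorem. Using \eqref{implicit} at both $x$ and $y$, we obtain
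\[
\langle g,y-x\rangle=\frac1{n(y)}\sum_kx_k\big[u(F_k-P(x))-u(F_k-P(y))\big],
\]
and the mean value theorem gives (ii). \qed

\section{Proof of Lemma \ref{TV}}\label{appB}

By a shift of time it suffices to bound the sum that starts at $0$. Put $J=W-\Id$, $\Lambda=\operatorname{diag}(\lambda_i)$ and $T_t=\Id+\operatorname{diag}(d_i(t))J$. The matrices $T_t$ are stochastic, and $\Lambda J$ is symmetric. The row vector $\mu(t)=p(t)^\top\Lambda J$ has entries $\lambda_i(Jp(t))_i$, which sum to zero. From $p(t+1)=T_tp(t)$ and $J^\top\Lambda=\Lambda J$ we get $\mu(t+1)=\mu(t)T_t$.

The positive and negative parts of $\mu(0)$ have the same mass $m\le R(0)$. If $m=0$, the prices never move. Otherwise, let $X_t$ and $Y_t$ be independent Markov chains with transition matrices $T_t$ and initial laws $\mu(0)_+/m$ and $\mu(0)_-/m$. Let $\tau$ be their first meeting time. By the Markov property, $X_t$ and $Y_t$ have the same law on $\{\tau\le t\}$. Hence
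\[
\mu_i(t)=m\big[\Pr(X_t=i,\ \tau>t)-\Pr(Y_t=i,\ \tau>t)\big],
\]
and therefore
\begin{equation}\label{moves}
\sum_{t,i}\lambda_i|p_i(t+1)-p_i(t)|=\sum_{t,i}d_i(t)|\mu_i(t)|\le m\,E\sum_{t<\tau}\big(d_{X_t}(t)+d_{Y_t}(t)\big).
\end{equation}

Since $W$ is irreducible and aperiodic with stationary law $(\lambda_i)$, the series
\[
G_{ij}=\sum_{n\ge0}\big((W^n)_{ij}/\lambda_j-1\big)
\]
converges. The matrix $G$ is symmetric by reversibility. With $\mathbf 1=(1,\dots,1)^\top$, it satisfies $JG=\mathbf 1\mathbf 1^\top-\Lambda^{-1}$ and $JGJ^\top=-\Lambda^{-1}J^\top$. Given $(X_t,Y_t)=(i,j)$ with $i\ne j$, the expected increment of $G_{X_tY_t}$ is thus
\[
(T_tGT_t^\top-G)_{ij}=d_i(t)+d_j(t)-d_i(t)d_j(t)W_{ji}/\lambda_i .
\]
The conditional probability that $\tau=t+1$, if the chains have not yet met, is at least $(T_t)_{ii}(T_t)_{ji}\ge W_{ii}d_j(t)W_{ji}$. The term subtracted above is therefore at most this probability divided by $\min_k\lambda_kW_{kk}$. Summing over $t<\min\{\tau,n\}$ and letting $n\to\infty$, we obtain
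\[
E\sum_{t<\tau}\big(d_{X_t}(t)+d_{Y_t}(t)\big)\le\max_{i,j}G_{ij}-\min_{i,j}G_{ij}+\frac1{\min_k\lambda_kW_{kk}} .
\]
Together with \eqref{moves} and $\min_i\lambda_i>0$, this proves the lemma. \qed

\end{document}
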